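\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\defn}{\coloneqq}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Alphabet}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Info}{\operatorname{Info}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\Ginfo}{\mathsf{G}}
\newcommand{\gfun}{\mathsf{g}}
\newcommand{\Tmap}{\mathbb{T}}
\newcommand{\tbold}{\mathbf{t}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\igc}{\textsf{IGC}}

\begin{document}

\begin{center}
{\Large\bfseries Interaction growth complexity and discrete diffusion:\\
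A short proof of the KL guarantee via concavity}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wainwright recently bounded the Kullback--Leibler (KL) error of
product-reference diffusion samplers in terms of the \emph{interaction
growth complexity} (\igc) of the target.  We give a short proof of this
theorem, with the same constant, for every target, product reference and
stepsize grid.  It rests on one observation: at squared reliability $r$,
the KL divergence between two outputs of the noising channel is a concave
function of $\theta = r/(1-\sqrt r)$.  Once the error of a step is
differentiated in its starting time, the theorem follows from the fact
that a concave function lies below its tangent.  The argument also gives
a one-step bound that is sharp on every interval, and better constants in
the comparison of the \igc{} with total and dual total correlation.
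\end{abstract}

\section{Introduction}

Discrete diffusion models~\cite{HooEtAl21,AusEtAl21,CamEtAl22} generate a
random vector by undoing, in a small number of steps, a process that
corrupts its coordinates independently.  An exact step is intractable in
high dimensions, so a standard sampler draws each coordinate separately
from its conditional marginal~\cite{LouEtAl24}.  The accuracy of the
sampler depends on how much dependence these updates discard.

Wainwright~\cite{Wai_IGC} measures this loss by the interaction growth
complexity (\igc), which is built from mixed second derivatives of a
mutual information.  His main theorem~\cite[Theorem 1]{Wai_IGC} bounds the
KL error on an arbitrary grid by a weighted sum of \igc{} increments.  His
single-block, multi-block and data-certified guarantees all start from
this bound.  The subject of this paper is its proof.

\subsection{Our contributions}

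The \igc{} is computed where all coordinates have the same noise level,
whereas the error of a step involves two different levels.  This raises
two questions.
\begin{quote}
\textbf{Q1:} Is there a simple reason why the first quantity controls the
second?

\smallskip
\textbf{Q2:} What is the sharp form of this control for a step of finite
length?
\end{quote}

The original proof connects the two through a bivariate kernel.  It writes
the error as a double integral of the kernel and identifies the diagonal
with the \igc{} density.  It then expresses the kernel as a limit of KL
derivatives between nearby posteriors, and proves an exponential sandwich
for these derivatives.  The sandwich requires differentiating a Bregman
generator along the path, computing the Hessian of the result, and
analyzing the monotonicity and endpoint values of a ratio of two such
Hessians.  References without full support are reached by approximation.

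Our answer to \textbf{Q1} is concavity.  The derivative of the one-step
error in its starting time is, up to sign, an increment of a function of
one variable.  That function is concave in $\theta = r/(1-\sqrt r)$,
because a harmonic mean is concave, and its slope is the \igc{} function by
definition.  A tangent line therefore replaces the bivariate kernel, the
limit over posteriors, the sandwich and the Hessian ratio.  References of
any support are handled directly.  The complete proof is in
Section~\ref{SecProofs}.

The tangent line also answers \textbf{Q2}: the one-step bound that it
gives is approached on every interval by a two-dimensional example
(Proposition~\ref{PropSharp}).

\subsection{Related work}

The closest work is Wainwright's paper~\cite{Wai_IGC}, from which we take
the setting, the \igc{} and the bound to be proved.  We also keep three of
its ideas, each derived afresh below: the reduction to conditional total
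correlations and their expression through mixed noise levels; the use of
leave-one-out posteriors to isolate one coordinate (see
also~\cite{GouEtAl26}); and the integral Taylor formula for the KL
divergence.  To our knowledge, the concavity in $\theta$ and the resulting
tangent-line argument are new.

Dmitriev, Huang and Wei~\cite{DmiHuaWei26} independently represented the
discretization error by mutual informations between coordinates at
different times, and bounded it for uniform and remasking diffusion.  Chen
and Wang~\cite{CheWan26} treated uniform diffusion by a reverse
data-processing inequality and a telescoping sum.  Both guarantees are in
terms of the dual total correlation.  This quantity dominates the total
\igc{} mass up to a constant, so they do not give the \igc{} bound.  For
masking diffusion, exact formulas for the error in terms of a univariate
information profile appear in~\cite{CheConLi25,LavZan25,Wai_UGC}.  Our
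one-step bound is an inequality of the same type.

Two of our tools are classical.  The first is the formula for entropy
production along a Markov semigroup (e.g.,~\cite{DiaSal96}).  The second
is the concavity of the harmonic mean, or parallel sum~\cite{AndDuf69}.
Each takes a line to verify, and we do so where it is used.

\section{Overview: Interaction growth and concavity}

This section recalls the noising process and the \igc, and then introduces
the change of time on which the proof is based.

\subsection{The noising process}

Let $Z \sim \Prob_Z$ take values in $\Alphabet^d$ for a finite alphabet
$\Alphabet$.  Let $\nu_1, \ldots, \nu_d$ be arbitrary reference
distributions on $\Alphabet$.  The process $\{X_r, \, r \in [0,1]\}$ starts
at $X_1 = Z$ and runs downwards in the squared reliability $r$.  Given
$Z$, its coordinates are independent Markov chains.  Between times $b$ and
$a < b$, coordinate $i$ is kept with probability $\sqrt{a/b}$, and is
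otherwise redrawn from $\nu_i$.  Thus, if $Z_i$ has law $p$, then $X_{r,i}$
has law
\begin{align}
\label{EqnChannel}
\Tmap_{i,r}\, p \defn \sqrt r \, p + (1 - \sqrt r)\, \nu_i .
\end{align}
A subscript $-i$ denotes deletion of coordinate $i$.  We write $\Ent$ for
Shannon entropy, and
$\TC(U \mid V) \defn \sum_i \Ent(U_i \mid V) - \Ent(U \mid V)$ for the
conditional total correlation.  It equals the expected KL divergence
between $\Law(U \mid V)$ and the product of its marginals.  The
unconditional version is denoted by $\TC(U)$.

\subsection{The interaction growth complexity}

For $\tbold \in [0,1]^d$, set
$X_\tbold \defn (X_{t_1,1}, \ldots, X_{t_d,d})$ and consider the mutual
information $F(\tbold) \defn \Info(Z; X_\tbold)$.  The function $F$ is
continuous on $[0,1]^d$.  It is smooth on $(0,1)^d$, because there the mass
function of $(Z, X_\tbold)$ is smooth in $\tbold$ and has a fixed support.
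Writing $\partial_j = \partial/\partial t_j$, the \igc{} function and its
increments~\cite{Wai_IGC} are
\begin{align}
\label{EqnIGC}
\gfun(r) \defn - \sum_{i \neq j} \partial_i \partial_j F(r \onevec)
\qquad \mbox{and} \qquad
\Ginfo(a,b) \defn \int_a^b r(1-r)\, \gfun(r) \, dr .
\end{align}
Here and below, $\sum_{i \neq j}$ runs over ordered pairs.

\subsection{A change of time}

We use two increasing maps from $(0,1)$ onto $(0, \infty)$, namely
\begin{align*}
\psi(r) \defn \frac{r}{1-r}
\qquad \mbox{and} \qquad
\theta(r) \defn \frac{r}{1 - \sqrt r}.
\end{align*}
The odds $\psi$ appear in the statement of the theorem, and $\theta$ is the
natural time for its proof.  One can view $\theta$ as the signal-to-noise
ratio of a symbol that is rare under the target.  In the
channel~\eqref{EqnChannel}, such a symbol has a signal proportional to
$\sqrt r$, seen against a background whose variance is proportional to
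$1 - \sqrt r$.

We call $f : (0,1) \to \mathbb{R}$ \emph{$\theta$-concave} if
$f = h \circ \theta$ for a \emph{nondecreasing} concave function $h$.  This
property is preserved by adding constants, and by sums and integrals with
nonnegative weights.  A differentiable $\theta$-concave function satisfies
\begin{align}
\label{EqnTangent}
f'(r) \geq 0
\qquad \mbox{and} \qquad
f(b) - f(r) \leq \frac{\theta(b) - \theta(r)}{\theta'(r)} \, f'(r)
\qquad \mbox{for all $r, b \in (0,1)$,}
\end{align}
where the second inequality says that $h$ lies below its tangent at
$\theta(r)$.

\section{The sampler and its KL guarantees}

We describe the sampler in Section~\ref{SecAlg} and state the theorem in
Section~\ref{SecKL}.  Section~\ref{SecByProducts} records two by-products
of the proof.

\subsection{Sampling with product updates}
\label{SecAlg}

Fix a grid $0 < r_0 < r_1 < \cdots < r_N = R < 1$, and put
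$r_{N+1} \defn 1$.  The product-reference diffusion sampler draws
$\widehat X^0$ from $\bigotimes_i \Law(X_{r_0,i})$.  For
$k = 0, \ldots, N$, given $\widehat X^k = x$, it draws
\begin{align*}
\widehat X^{k+1} \sim \bigotimes_{i=1}^d
\Law\big(X_{r_{k+1},i} \mid X_{r_k} = x\big),
\end{align*}
and it returns $\widehat Z \defn \widehat X^{N+1}$.  At states with
$\Prob(X_{r_k} = x) = 0$, the update may be defined arbitrarily.

\subsection{Bounding the KL error}
\label{SecKL}

The first bound below is Theorem~1 of Wainwright~\cite{Wai_IGC}.  The
second is the refinement through which we prove it.

\begin{theorem}
\label{ThmMain}
For every target $\Prob_Z$, references $\nu_1, \ldots, \nu_d$ and grid, the
output of the sampler satisfies
\begin{subequations}
\begin{align}
\label{EqnMain}
\KL(\Prob_Z \,\|\, \Prob_{\widehat Z}) \leq
2 \sum_{k=0}^{N-1} \Big\{ \frac{\psi(r_{k+1})}{\psi(r_k)} - 1 \Big\}
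\Ginfo(r_k, r_{k+1}) + \TC(X_{r_0}) + \TC(Z \mid X_R).
\end{align}
Moreover, for all $0 < a < b < 1$, we have
\begin{align}
\label{EqnOneStep}
\TC(X_b \mid X_a)
\; \stackrel{(i)}{\leq} \;
\int_a^b \frac{\theta(b) - \theta(r)}{\theta'(r)} \, \gfun(r) \, dr
\; \stackrel{(ii)}{\leq} \;
2 \Big\{ \frac{\psi(b)}{\psi(a)} - 1 \Big\} \Ginfo(a,b).
\end{align}
\end{subequations}
\end{theorem}
\noindent The proof is given in Section~\ref{SecProofMain}.

\subsection{Two by-products}
\label{SecByProducts}

Neither of the following results is used in the proof of
Theorem~\ref{ThmMain}.  The first shows that
inequality~\eqref{EqnOneStep}(i) cannot be improved by a constant factor
on any interval.

\begin{proposition}[Sharpness of the one-step bound]
\label{PropSharp}
For $d = 2$ and the uniform reference on three symbols, there is a family
of targets along which the ratio of the two sides
of~\eqref{EqnOneStep}(i) tends to one, for every $0 < a < b < 1$.
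\end{proposition}
\noindent The example is given in Appendix~\ref{AppSharp}.

The second involves the dual total correlation
$\DTC(Z) \defn \sum_i \Ent(Z_{-i}) - (d-1) \Ent(Z)$.  It improves on the
bound $2 \min\{\TC(Z), \DTC(Z)\}$ of~\cite[Corollary 2]{Wai_IGC}.

\begin{corollary}[Comparison with $\TC$ and $\DTC$]
\label{CorTC}
We have
$\Ginfo(0,1) \leq \min \big\{ \TC(Z), \, \tfrac98 \DTC(Z) \big\}$.
\end{corollary}
\noindent The proof is given in Appendix~\ref{AppTC}.

\section{Proofs}
\label{SecProofs}

We first deduce Theorem~\ref{ThmMain} from a concavity property of $F$.  We
then reduce this property to a single coordinate, where it is elementary.

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{SecProofMain}

Both $(X_{r_0}, \ldots, X_{r_N}, Z)$ and
$(\widehat X^0, \ldots, \widehat X^N, \widehat Z)$ are Markov chains.  The
initial law and transitions of the second are the products of the
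marginals of those of the first.  Data processing and the chain rule give
\begin{align*}
\KL(\Prob_Z \,\|\, \Prob_{\widehat Z}) \leq \TC(X_{r_0}) +
\sum_{k=0}^{N-1} \TC(X_{r_{k+1}} \mid X_{r_k}) + \TC(Z \mid X_R).
\end{align*}
Hence it suffices to prove the one-step bounds~\eqref{EqnOneStep}.  We use
the following lemma, proved in Section~\ref{SecProofSurface}.

\begin{lemma}[Concavity across coordinates]
\label{LemSurface}
For $i \neq j$, the function $t_i \mapsto -\partial_j F(\tbold)$ is
$\theta$-concave when the other entries of $\tbold \in (0,1)^d$ are held
fixed.
\end{lemma}

\paragraph{Proof of inequality~\eqref{EqnOneStep}(i):}
Let $0 < r \leq b$.  The coordinates of $X_b$ are independent given
$(Z, X_r)$, so that $\TC(X_b \mid Z, X_r) = 0$.  Subtracting this quantity
yields
\begin{align}
\TC(X_b \mid X_r)
& = \sum_{i=1}^d \Info(Z; X_{b,i} \mid X_r) - \Info(Z; X_b \mid X_r)
\notag \\
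\label{EqnPhi}
& = \sum_{i=1}^d \big\{ F(r \onevec + (b-r) \evec_i) - F(r \onevec) \big\}
- \big\{ F(b \onevec) - F(r \onevec) \big\} \; \eqqcolon \; \Phi(r,b).
\end{align}
The second line uses the chain rule, and the fact that $X_{r,i}$ is
generated from $X_{b,i}$ by independent noise.  We now differentiate in the
starting time $r$.  Entry $i$ of $r \onevec + (b-r) \evec_i$ is fixed at
$b$, and each $\partial_j F(r \onevec)$ occurs $d-1$ times, so that
\begin{align}
\label{EqnDeriv}
-\frac{\partial}{\partial r} \Phi(r,b) = f_r(b) - f_r(r),
\qquad \mbox{where} \quad
f_r(u) \defn - \sum_{i \neq j} (\partial_j F)\big(r \onevec + (u-r) \evec_i\big).
\end{align}
The function $f_r$ is $\theta$-concave by Lemma~\ref{LemSurface}, and its
derivative at $u = r$ is $\gfun(r)$ by definition~\eqref{EqnIGC}.  The
inequalities~\eqref{EqnTangent} therefore give $\gfun(r) \geq 0$ and
\begin{align}
\label{EqnDiffIneq}
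-\frac{\partial}{\partial r} \Phi(r,b) \leq
\frac{\theta(b) - \theta(r)}{\theta'(r)} \, \gfun(r).
\end{align}
Since $\Phi(b,b) = 0$, integrating over $r \in [a,b]$ proves the claim.

\paragraph{Proof of inequality~\eqref{EqnOneStep}(ii):}
With $s = \sqrt r$, we have $\theta'(r) = (1 - s/2)/(1-s)^2$ and
$\psi'(r) = 1/(1-s^2)^2$.  Their ratio is $1 + (3s - s^3)/2$, and so
$\psi' \leq \theta' \leq 2 \psi'$ on $(0,1)$.  For $r \in [a,b]$, it follows
that
\begin{align*}
\frac{\theta(b) - \theta(r)}{\theta'(r)}
\leq 2 \, \frac{\psi(b) - \psi(r)}{\psi'(r)}
= 2 \Big\{ \frac{\psi(b)}{\psi(r)} - 1 \Big\} r(1-r)
\leq 2 \Big\{ \frac{\psi(b)}{\psi(a)} - 1 \Big\} r(1-r).
\end{align*}
Multiplying by $\gfun(r) \geq 0$ and integrating completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{LemSurface}}
\label{SecProofSurface}

We show that, up to a constant, $-\partial_j F$ is a nonnegative
combination of KL divergences between outputs of the channel in coordinate
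$i$.  The following fact, proved in Section~\ref{SecProofChannel}, then
applies.

\begin{lemma}[Concavity for one channel]
\label{LemChannel}
For distributions $p, q$ on $\Alphabet$, the function
$r \mapsto \KL(\Tmap_{i,r}\, p \,\|\, \Tmap_{i,r}\, q)$ is $\theta$-concave
whenever it is finite on $(0,1)$.
\end{lemma}

Write $X = X_\tbold$, and let $X'$ be obtained from $X$ by replacing
coordinate $j$ with an independent draw from $\nu_j$.  Let $P$ and $P'$ be
their mass functions.  Then $P$ is affine in $\sqrt{t_j}$ and equals $P'$
at $t_j = 0$, so that $2 t_j \, \partial_j P = P - P'$.  Consequently,
\begin{align}
\label{EqnProduction}
-2 t_j \, \partial_j \Ent(X) = \sum_{x : P(x) > 0} \{P(x) - P'(x)\} \log P(x)
= \Exs \log \frac{P(X)}{P(X')},
\end{align}
where $P(X') > 0$ almost surely because $P \geq (1 - \sqrt{t_j}) P'$.

Let $P_{-i}$ be the mass function of $X_{-i}$, and let
$\mu(x_{-i}) \defn \Law(Z_i \mid X_{-i} = x_{-i})$.  On the support of $P$,
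we have the factorization
\begin{align*}
P(x) = P_{-i}(x_{-i}) \cdot \big[\Tmap_{i,t_i}\, \mu(x_{-i})\big](x_i).
\end{align*}
The vectors $X$ and $X'$ share coordinate $i$, whose conditional law given
$(X_{-i}, X'_{-i})$ is $\Tmap_{i,t_i}\, \mu(X_{-i})$.  Averaging over this
coordinate in equation~\eqref{EqnProduction} gives
\begin{align}
\label{EqnMixture}
-2 t_j \, \partial_j \Ent(X) =
\Exs \log \frac{P_{-i}(X_{-i})}{P_{-i}(X'_{-i})} +
\Exs \, \KL\big( \Tmap_{i,t_i}\, \mu(X_{-i}) \,\big\|\,
\Tmap_{i,t_i}\, \mu(X'_{-i}) \big),
\end{align}
with all terms finite.  Neither $\mu$ nor the joint law of
$(X_{-i}, X'_{-i})$ depends on $t_i$.  Thus the first term is constant in
$t_i$, and the second is $\theta$-concave by Lemma~\ref{LemChannel}.
Finally, $F(\tbold) = \Ent(X) - \sum_k \Ent(X_{t_k,k} \mid Z_k)$, so that
$\partial_j F$ differs from $\partial_j \Ent(X)$ by a function of $t_j$
alone. \qed

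\subsubsection{Proof of Lemma~\ref{LemChannel}}
\label{SecProofChannel}

Write $s = \sqrt r$ and $\theta = \theta(r)$.  For a symbol $x$, put
$v = \nu_i(x)$ and $m(z) = s z + (1-s) v$.  For $z > 0$, the second
derivative of $z \mapsto m(z) \log m(z)$ is
\begin{align}
\label{EqnHarmonic}
w_x(r,z) \defn \frac{s^2}{s z + (1-s) v}
= \Big( \frac{z}{s} + \frac{v}{\theta} \Big)^{-1}
= \min_{\alpha, \beta \,:\, z \alpha + v \beta = 1}
\big\{ z \alpha^2 \, s + v \beta^2 \, \theta \big\}.
\end{align}
The last step is the Cauchy--Schwarz inequality, with equality when
$\alpha s = \beta \theta$.  Since $\theta = s^2 + s^3 + \cdots$ is
increasing and convex in $s$, its inverse $s$ is increasing and concave in
$\theta$.  Hence $w_x(\cdot, z)$ is a minimum of $\theta$-concave functions,
and so is itself $\theta$-concave.

We now expand $m \log m$ around $z = q(x)$ by Taylor's formula, evaluate at
$z = p(x)$, and sum over $x$.  This gives
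\begin{align*}
\KL(\Tmap_{i,r}\, p \,\|\, \Tmap_{i,r}\, q) = \sum_{x \in \Alphabet}
\int_{J_x} |p(x) - z| \, w_x(r,z) \, dz,
\end{align*}
where $J_x$ is the open interval with endpoints $p(x)$ and $q(x)$.  The
weights are nonnegative and do not depend on $r$, so the claim follows.
\qed

\section{Discussion}

The \igc{} guarantee is an integrated tangent-line inequality.  The
identities~\eqref{EqnPhi} and~\eqref{EqnDeriv} use only that the
coordinates are corrupted by independent Markov chains.  The particular
channel determines the time scale in which $f_r$ is concave.  For masking,
$F$ is affine in each reveal probability, so the tangent is exact in that
scale, which agrees with the exact formulas known in that setting.  For a
product reference, the scale $\theta$ works for every target and every
reference, and the factor two in the bound~\eqref{EqnMain} is the cost of
converting $\theta$ into the odds $\psi$.  It would be interesting to find
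such time scales for other corruption processes, such as remasking.

\appendix

\section{Proof of Proposition~\ref{PropSharp}}
\label{AppSharp}

Take $\Alphabet = \{-1, 0, 1\}$ and $Z = (B_1 U, B_2 U)$, where $U$ is a
uniform sign, $B_1$ and $B_2$ are Bernoulli variables with mean
$\epsilon$, and all three are independent.  Then $X_{t_i,i}$ takes each of
the values $\pm 1$ with probability
$m_i \defn \sqrt{t_i}\, \epsilon/2 + (1 - \sqrt{t_i})/3$.  The mass function
of $X_\tbold$ is the product of its marginals multiplied by
$1 + \delta x_1 x_2$, where
$\delta \defn \epsilon^2 \sqrt{t_1 t_2}/(4 m_1 m_2)$.  Therefore
\begin{align*}
M(\tbold) \defn \Info(X_{t_1,1}; X_{t_2,2})
= 2 m_1 m_2 \big\{ (1+\delta) \log(1+\delta) + (1-\delta) \log(1-\delta) \big\}
= \frac{\epsilon^4 t_1 t_2}{8 m_1 m_2} \, \kappa(\delta),
\end{align*}
where $\kappa$ is analytic near zero and $\kappa(0) = 1$.  As
$\epsilon \downarrow 0$, the function $\frac{8}{9} \epsilon^{-4} M$ thus
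converges to $\theta(t_1) \theta(t_2)$, together with its derivatives,
uniformly on $[a,b]^2$.

Conditional independence given $Z$ shows that
$F(\tbold) + M(\tbold) = \Info(Z; X_{t_1,1}) + \Info(Z; X_{t_2,2})$.  Hence
$\gfun(r) = 2 \, \partial_1 \partial_2 M(r,r)$, and
equation~\eqref{EqnPhi} becomes
$\TC(X_b \mid X_a) = M(b,b) - M(a,b) - M(b,a) + M(a,a)$.  After
multiplication by $\frac89 \epsilon^{-4}$, the two sides
of~\eqref{EqnOneStep}(i) converge to
\begin{align*}
\{\theta(b) - \theta(a)\}^2
\qquad \mbox{and} \qquad
2 \int_a^b \{\theta(b) - \theta(r)\} \, \theta'(r) \, dr,
\end{align*}
respectively.  These limits are equal and positive. \qed

\section{Proof of Corollary~\ref{CorTC}}
\label{AppTC}

The expression in terms of $F$ in equation~\eqref{EqnPhi} defines a
continuous function $\Phi$ on all of $[0,1]^2$.  It vanishes on the
diagonal, and satisfies $\Phi(0,1) = \TC(Z)$ and $\Phi(1,0) = \DTC(Z)$.  The
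derivations of~\eqref{EqnDeriv} and~\eqref{EqnDiffIneq} from this
expression hold for all $r, b \in (0,1)$, in either order.  As before, we
write $s = \sqrt r$.

\paragraph{Dual total correlation:}
For $b < c < 1$, integrating~\eqref{EqnDiffIneq} over $[b,c]$ gives
$\Phi(c,b) \geq \int_b^c \frac{\theta(r) - \theta(b)}{\theta'(r)} \gfun(r) \, dr$.
Letting $b \downarrow 0$ and $c \uparrow 1$, monotone convergence yields
\begin{align*}
\DTC(Z) \geq \int_0^1 \frac{\theta(r)}{\theta'(r)} \, \gfun(r) \, dr
= \int_0^1 \frac{r(1-r)}{(1+s)(1-s/2)} \, \gfun(r) \, dr
\geq \frac89 \, \Ginfo(0,1),
\end{align*}
since $(1+s)(1-s/2) = 1 + s(1-s)/2 \leq 9/8$.

\paragraph{Total correlation:}
By equation~\eqref{EqnMixture} and the joint convexity of the KL
divergence, $f_r(u)$ is convex in $\sqrt u$.  Hence
$f_r(b) - f_r(r) \geq 2 s (\sqrt b - s) \, \gfun(r)$.  We insert this bound
in equation~\eqref{EqnDeriv}, integrate over $r \in [a,b]$, and let
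$a \downarrow 0$ and $b \uparrow 1$.  Monotone convergence gives
\begin{align*}
\TC(Z) \geq \int_0^1 2 s (1-s) \, \gfun(r) \, dr \geq \Ginfo(0,1),
\end{align*}
since $r(1-r) = s(1+s) \cdot s(1-s) \leq 2 s (1-s)$. \qed

\end{document}
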